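# Duality Gaps and Spectral Inequalities in Periodic Timetabling with Random Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual bounds in periodic timetabling rest on cuts derived from single cycles. We determine what these cuts achieve on random data, and we give stronger ones. Fix any weighted event-activity network whose activities are free, and draw the lower bounds independently and uniformly modulo the period $T$. Up to absolute constants, the expected minimum slack is $T$ times the minimum weight of a cotree, while the expected bound from all single-cycle cuts is $T$ times the fractional cycle packing number. The quotient can be logarithmic.

We introduce spectral inequalities, which generalize the change-cycle inequalities and can be separated to any accuracy in pseudo-polynomial time. On every such network they certify, in polynomial time and in expectation, a constant fraction of the optimum.

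Branching on offsets is no substitute. Consider regular bipartite feeder networks with $n$ events, unit weights, large constant degree $\Delta$, logarithmic girth, and $T\ge4\Delta$. With high probability, one spectral inequality certifies 99% of the optimum. Branch-and-bound with all cycle cuts and arbitrary disjunctions on the offsets needs $2^{\Omega(n)}$ leaves to certify 1%.

## 1 Introduction

It is often much easier to find a good periodic timetable than to prove that it is good. Even on models of modest size, the dual bound tends to remain far below the best known solution. One would like to know whether better separation of the known cuts, or more branching, can change this, and what is missing if they cannot.

The standard model is the periodic event scheduling problem of Serafini and Ukovich [19]. Its main cuts are the cycle inequalities of Odijk [17] and the change-cycle inequalities of Nachtigall [16]. Borndörfer, Hoppmann, Karbstein, and Lindner [2] separate both classes in pseudo-polynomial time. Their length-restricted implementation improves the root bound considerably, but gaps above 140% remain on their four largest instances. Both classes belong to the flip inequalities of Lindner and Liebchen [12]. Lindner and Masing [13] show that these describe the split closure, and find that it is almost never exact on benchmark instances. Cuts of higher rank are studied by Liebchen and Swarat [11].

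We keep the network and its weights arbitrary and let only the lower bounds be random. Except in Section 4.4, our performance guarantees concern instances in which all activities are free, that is, have span $T-1$. Such instances arise when transfers are optimized between lines with fixed running and dwelling times. Let $\kappa$ be the minimum weight of a cotree and $\nu$ the fractional cycle packing number. We prove three results.

1. For uniformly random lower bounds, the expected optimum is $\Theta(T\kappa)$ and the expected bound from all single-cycle cuts is $\Theta(T\nu)$. Their quotient is therefore $\Theta(\kappa/\nu)$, whatever the period (Theorems 6 and 13).
2. A new class of *spectral inequalities* brings this quotient down to at most 115 on every network, in polynomial time. A constant factor persists if arbitrary lower bounds are perturbed by a fixed fraction of the period. For unit weights and uniform lower bounds, the quotient tends to 1 as the average degree grows (Theorems 13 and 15).
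3. For all lower bounds, branching on short cycles improves our upper estimate of the cycle bound only by a term logarithmic in the tree size (Theorem 17). On feeder networks of large girth, bounded degree $\Delta$, and period $T\ge 4\Delta$, we obtain exponential lower bounds for arbitrary disjunctions on the offsets (Theorem 19 and Corollary 20).

The constants are not optimized, and we make no computational claims.

Several ingredients have precedents. For maximum cut, which corresponds to $T=2$, the cycle relaxation is weak on sparse random graphs [18], and eigenvalue and semidefinite bounds are strong on random graphs [5, 15]. Semidefinite and spectral relaxations of phase differences are standard in synchronization [1], and the log-determinant regularization appears in [21]. Our analysis needs no randomness, girth, or expansion of the graph, and it works down to degree three. Lemma 3 is the classical argument of Erdős and Pósa [7], and extending distributions along long paths follows [3]. Exponential or subexponential lower bounds for general disjunctions are known for other problems [4, 6, 9]. Like the mixed-integer example of Dadush and Tiwari [4], our bound exploits continuous variables on which one cannot branch.

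Section 2 introduces the model. Section 3 determines the bound from single cycles. Section 4 develops the spectral inequalities. Section 5 treats branching, and Section 6 compares the two approaches.

## 2 Periodic Timetabling with Random Lower Bounds

Let $\mathcal N=(V,A)$ be an event-activity network with $n$ events and $m$ activities. Loops and parallel activities are allowed. We are given an integer period $T\ge2$, bounds $\ell,u\in\mathbb Z^A$ with $0\le u-\ell\le T-1$, and weights $w\in\mathbb Q^A_{\ge0}$. Write $[s]_T\in[0,T)$ for the remainder of $s$, and set $|s|_T=\min\{[s]_T,[-s]_T\}$. With the cycle matrix $\Gamma$ of an integral cycle basis, the problem reads [2]

$$
\text{(PTP)}\qquad \mathrm{OPT}=\min\{w^ty \mid \Gamma y-T\Gamma z=-\Gamma\ell,\ \ 0\le y\le u-\ell,\ \ z\in\mathbb Z^A\}.
$$

Its LP relaxation is $P_{LP}$. The equations say that $y+\ell-Tz$ is a potential difference.

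A *timetable* is a map $\tau:V\to\mathbb Z$. It gives $a=(i,j)$ the slack $y_a=[\tau_j-\tau_i-\ell_a]_T$ and the offset $z_a=(y_a+\ell_a-\tau_j+\tau_i)/T$. By total unimodularity, every solution of (PTP) is a convex combination of solutions coming from timetables. It therefore suffices to check the validity of an inequality on timetables.

**Definition 1.** An instance is *free* if $u_a-\ell_a=T-1$ for all $a$. Let $\omega=e^{2\pi\mathrm i/T}$ and $0<\delta\le1$. Keeping the spans $u-\ell$ fixed, we call $\ell$ *$\delta$-random* if the $\ell_a$ are independent and $|\mathbb E\,\omega^{\ell_a}|\le1-\delta$ for all $a$. We call $\ell$ *uniform* if the $\ell_a$ are independent and uniform modulo $T$.

Uniform bounds are 1-random. Suppose instead that arbitrary bounds are perturbed independently, each uniformly over $\lceil\eta T\rceil+1$ consecutive integers, with $0<\eta\le1$. The result is $\delta$-random for some $\delta>0$ depending only on $\eta$. Lines with fixed running and dwelling times can be contracted to single events. This merely shifts the lower bounds of the transfers.

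A *chain* $p$ from $i$ to $j$ is a walk that may use activities in both directions. The vectors $p_+$ and $p_-$ count its forward and backward traversals, and we also write $p=p_+-p_-$. Every timetable satisfies

$$
p^ty\equiv \tau_j-\tau_i-p^t\ell \pmod T. \tag{1}
$$

A *cycle* $C$ is an elementary oriented cycle, with incidence vector $\gamma_C$. The *girth* is the least number of activities of a cycle. For $H\subseteq A$, let $\mu(H)$ be its cyclomatic number and $y(H)=\sum_{a\in H}y_a$.

A *cotree* is the complement of a spanning forest, and $\kappa$ is the minimum weight of a cotree. The *fractional cycle packing number* is

$$
\nu=\max\Big\{\sum_C\lambda_C \,\Big|\, \lambda\ge0,\ \sum_{C\ni a}\lambda_C\le w_a\ \forall a\Big\}
=\min\{w^tx\mid x\ge0,\ x(C)\ge1\ \forall C\}.
$$

We call a feasible $x$ a *fractional cover*.

**Lemma 2.** *Let $A_\theta=\{a\mid w_a>\theta\}$. Then $w^ty=\int_0^\infty y(A_\theta)\,d\theta$ and $\kappa=\int_0^\infty\mu(A_\theta)\,d\theta$.*

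*Proof.* The first identity is immediate. The greedy maximum-weight spanning forest contains a spanning forest of each $A_\theta$. Its complement therefore has exactly $\mu(A_\theta)$ activities in $A_\theta$. Apply the first identity to the incidence vector of this complement. ∎

Given $H\subseteq A$, delete activities at events of degree one as long as possible. The rest is partitioned into *threads*. These are paths, possibly closed, whose inner events have degree two and whose ends have degree at least three. A component that is a cycle counts as one closed thread with an arbitrary end. The *kernel* of $H$ is the multigraph on the ends with one arc per thread. Its cyclomatic number is $\mu(H)$.

**Lemma 3.** *Let $\mu=\mu(H)\ge1$. Then $H$ has at most $3\mu$ threads, and some cycle of $H$ consists of at most $2\log_2(2\mu)$ threads.*

*Proof.* A component of the kernel is a single loop or has minimum degree at least three. In the second case, if its cyclomatic number is $\mu'$, it has at most $2\mu'-2$ events and at most $3\mu'-3$ arcs. This proves the first claim.

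The second claim is clear if the kernel has a loop. Otherwise $\mu\ge2$. Put $r=\lceil\log_2\mu\rceil$. If the kernel had no cycle with at most $2r$ arcs, the non-backtracking walks of length at most $r$ from one event would have distinct ends. There are at least $3\cdot2^r-2>2\mu-2$ such walks, a contradiction. ∎

## 3 The Cycle Bound

In this section the instance is free. For $H\subseteq A$, let $Y(H)\subseteq\mathbb R^H$ be the convex hull of the slack vectors of all timetables, restricted to $H$.

**Definition 4.** The *cycle relaxation* and the *cycle bound* are

$$
P_{\rm cyc}=\{(y,z)\in P_{LP}\mid y|_C\in Y(C)\text{ for all cycles }C\},\qquad
\mathrm{CYC}=\min\{w^ty\mid (y,z)\in P_{\rm cyc}\}.
$$

This relaxation implies all flip inequalities, including those of non-elementary cycles. To see this, take an integer circulation $\gamma$ and choose $v_a\in\{\ell_a,u_a\}$ for each $a$. Write $\gamma^t(y+\ell-v)=s^+-s^-$, collecting the summands that are nonnegative and nonpositive on $P_{LP}$, respectively. With $\alpha=[-\gamma^tv]_T$, the flip inequality is $(T-\alpha)s^++\alpha s^-\ge\alpha(T-\alpha)$. It holds on

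$$R_\alpha=\operatorname{conv}\{(s^+,s^-)\ge0\mid s^+-s^-\equiv\alpha \pmod T\}.$$

Now decompose $\gamma$ into cycles with conforming signs and use $R_\alpha+R_{\alpha'}\subseteq R_{\alpha+\alpha'}$. By [13, Theorem 3.1], CYC is thus at least the bound of the split closure.

**Lemma 5.** *Let $p$ be an elementary path or a cycle, and let $r\in\mathbb Z$. On its activities let $\hat y_a\in\{0,\dots,T-1\}$, $q_a\in[0,1]$, and*

$$
y_a=(1-q_a)\hat y_a+q_a\tfrac{T-1}2. \tag{2}
$$

*Put $Q=\sum_aq_a$. Suppose that*

(i) *$Q\ge2$, or*

(ii) *$Q<2$, $p^t\hat y\equiv r \pmod T$, and $2q_a\le Q$ for all $a$.*

*Then $y$ is a convex combination of vectors $y'$ with entries in $\{0,\dots,T-1\}$ and $p^ty'\equiv r\pmod T$.*

*Proof.* The part of the unit cube with coordinate sum at least 2 is an integral polytope. In case (i) we may therefore assume that $q$ is the incidence vector of a set $S$ with $|S|\ge2$. Keep $y'=\hat y$ outside $S$, and choose $y'$ on $S$ uniformly among the solutions of the congruence. Each coordinate in $S$ is then uniform, so $\mathbb Ey'=y$.

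In case (ii), either $y=\hat y$, or $q'=2q/Q$ satisfies (i). In the latter case, $y$ is a convex combination of $\hat y$ and the vector (2) belonging to $q'$. ∎

**Theorem 6.** *Every free instance satisfies $\mathrm{CYC}\le2(T-1)\nu$. If $\ell$ is uniform, then $\mathbb E\,\mathrm{CYC}\ge(T-1)\nu/4$.*

*Proof.* Let $x$ be an optimal fractional cover, and let $d$ be the undirected distance with respect to $x$. A closed chain of $x$-length less than 1 has incidence vector zero, since the support of a nonzero circulation contains a cycle.

For $a=(i,j)$, choose a shortest chain $p_a$ from $i$ to $j$. Define $y$ by (2) with

$$\hat y_a=[p_a^t\ell-\ell_a]_T,\qquad q_a=\min\{1,2d(i,j)\},$$

and put $z=(y+\ell)/T$. If $x_a<1/2$, then $a$ and the reverse of $p_a$ form a closed chain of length less than 1. Hence $\hat y_a=0$ and $y_a\le(T-1)x_a$. Otherwise $y_a\le T-1\le2(T-1)x_a$. Thus $w^ty\le2(T-1)\nu$.

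Let $C$ be a cycle. To show $y|_C\in Y(C)$, we apply Lemma 5 with $r=-\gamma_C^t\ell$. If $q(C)\ge2$, case (i) applies. Otherwise the triangle inequality for $\min\{1,2d\}$ gives $2q_a\le q(C)<2$ for all $a\in C$. In particular, $q_a=2d(i,j)$ on $C$. Replacing each $a\in C$ by $p_a$ therefore yields a closed chain of length $q(C)/2<1$. Its incidence vector vanishes, so $\gamma_C^t\hat y\equiv-\gamma_C^t\ell$, and case (ii) applies.

For the second claim, (1) shows that $y(C)\ge|\gamma_C^t\ell|_T$ holds on $Y(C)$. An optimal packing $\lambda$ gives

$$
\mathrm{CYC}\ge Z:=\sum_C\lambda_C\,|\gamma_C^t\ell|_T. \tag{3}
$$

For uniform $\ell$ we have $\mathbb E|\gamma_C^t\ell|_T=\lfloor T^2/4\rfloor/T\ge(T-1)/4$. ∎

## 4 Spectral Inequalities

### 4.1 Validity and Separation

The change-cycle separator of [2], which goes back to [16], tabulates cheapest chains between all pairs of events. It then reads only the entries whose two events coincide. The other entries also contain information, and semidefiniteness makes it usable.

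For a chain $p$ from $i$ to $j$ and $\alpha\in\{1,\dots,T-1\}\cup\{T/2\}$, define

$$
f_{p,\alpha}(y)=(T-\alpha)p_+^ty+\alpha\, p_-^ty,\qquad
\psi_\alpha(s)=\min\{(T-\alpha)[s]_T,\ \alpha[-s]_T\}.
$$

Every timetable satisfies

$$
f_{p,\alpha}(y)\ge\psi_\alpha(\tau_j-\tau_i-p^t\ell). \tag{4}
$$

Indeed, let $s$ be the argument of $\psi_\alpha$. By (1), $p^ty\ge0$ implies $p_+^ty\ge[s]_T$, and $p^ty<0$ implies $p_-^ty\ge[-s]_T$.

Let $\mathcal E$ be the set of Hermitian positive semidefinite $V\times V$ matrices with unit diagonal.

**Definition 7.** A *term* is a tuple $(p,\alpha,\lambda,c)$ with $p,\alpha$ as above, $\lambda\ge0$, and $c\in\mathbb C^T$, such that

$$
\operatorname{Re}\sum_{h=0}^{T-1}c_h\omega^{hs}\le\lambda\psi_\alpha(s)\qquad\text{for } s=0,\dots,T-1. \tag{5}
$$

Finitely many terms $(p_k,\alpha_k,\lambda_k,c_k)$, where $p_k$ leads from $i_k$ to $j_k$, define the *spectral inequality*

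$$
\sum_k\lambda_kf_{p_k,\alpha_k}(y)\ \ge\ \sum_k\operatorname{Re}c_{k0}
+\sum_{h=1}^{T-1}\min_{X\in\mathcal E}\operatorname{Re}\sum_kc_{kh}\,\omega^{-hp_k^t\ell}X_{i_kj_k}. \tag{6}
$$

**Theorem 8.** *Spectral inequalities are valid for (PTP), for arbitrary spans. They include the change-cycle inequalities.*

*Proof.* Combine (4) and (5) for each term, and sum. For each $h$, the matrix with entries $\omega^{h(\tau_j-\tau_i)}$ belongs to $\mathcal E$. This gives (6).

Now take a single closed chain with $\alpha=[-p^t\ell]_T\neq0$ and $\lambda=1$, and let $c$ be the Fourier coefficients of $\psi_\alpha$. The right-hand side becomes $\psi_\alpha(\alpha)=\alpha(T-\alpha)$. ∎

The *type* of a term is $(i,j,\alpha,[p^t\ell]_T)$. A spectral inequality is *normalized* if it has at most one term of each type and all numbers $\lambda_k$, $\operatorname{Re}c_{kh}$, $\operatorname{Im}c_{kh}$ lie in $[-1,1]$.

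> **Algorithm 1: Separation of spectral inequalities**
>
> **Input:** a rational point $(y^*,z^*)\in P_{LP}$ and $\varepsilon>0$.
>
> 1. For each type that occurs, find a chain $p$ minimizing $f_{p,\alpha}(y^*)$.
> 2. With these chains, maximize the violation of (6) over all normalized $(\lambda,c)$ satisfying $\lambda\ge0$ and (5), up to error $\varepsilon$.
> 3. Return the resulting inequality.

**Theorem 9.** *If $y^*$ violates a spectral inequality, it violates a normalized one. Algorithm 1 maximizes the violation among normalized inequalities up to error $\varepsilon$. Its running time is polynomial in $T$, the encoding length, and $\log(1/\varepsilon)$.*

*Proof.* Replacing a chain by a cheapest one of the same type preserves the right-hand side and does not increase the left-hand side at $y^*$. Terms of equal type can then be added, and the inequality can be scaled. This proves the first claim and justifies step 1.

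Step 1 consists of shortest path computations on $V\times\mathbb Z_T$. An activity $a=(i,j)$ gives arcs from $(i,s)$ to $(j,s+\ell_a)$ of length $(T-\alpha)y_a^*$, and reverse arcs of length $\alpha y_a^*$.

There are at most $n^2T^2$ types. The violation is a concave function of $(\lambda,c)$, and it can be evaluated to any accuracy by $T-1$ semidefinite programs over $\mathcal E$. The domain is bounded and convex. It contains a ball of radius $1/(4T)$ around the point with $\lambda_k=1/2$, $c_{k0}=-1/2$, and all other coefficients zero. The ellipsoid method [10] therefore performs step 2 in the stated time. ∎

### 4.2 A Constant Factor on Every Network

Let $p_1,\dots,p_r$ be the threads of $H\subseteq A$. For each of them take $\alpha=T/2$, $\lambda=2/T$, $c_0=T/5$, $c_1=-T/5$, and all other $c_h=0$. Condition (5) reads $\frac T5(1-\cos(2\pi s/T))\le|s|_T$. It follows from $1-\cos\vartheta\le\pi|\vartheta|/4$ and $\pi^2<10$. Since the threads are disjoint and $y\ge0$, we obtain the following valid inequality.

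**Definition 10.** The *kernel inequality* of $H$ is

$$
y(H)\ge b_H:=\frac T5\min_{X\in\mathcal E}\sum_{k=1}^r\Big(1-\operatorname{Re}\big(\omega^{-p_k^t\ell}X_{i_kj_k}\big)\Big).
$$

To estimate $b_H$, we reveal the random phases one at a time and track a regularized optimum. For a real-linear function $F$ on Hermitian matrices, let

$$
\Phi(F)=\max\{F(X)+\ln\det X\mid X\in\mathcal E\text{ positive definite}\}.
$$

The maximum is attained, and $\Phi(0)=0$ by Hadamard's inequality.

**Lemma 11.** *Fix $F$, events $i,j$, and $\beta\ge0$. Let $\sigma$ be a random complex number with $|\sigma|=1$ and $|\mathbb E\sigma|\le1-\delta$. Put $F_\sigma(X)=F(X)+2\beta\operatorname{Re}(\sigma X_{ij})$. Then*

$$
\mathbb E\,\Phi(F_\sigma)-\Phi(F)\le2\beta-\ln(1+2\delta\beta).
$$

*If $\mathbb E\sigma=0$, the left-hand side is also at most $\beta^2$.*

*Proof.* For $i=j$ the left-hand side equals $2\beta\operatorname{Re}\mathbb E\sigma$, and both claims hold.

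Let $i\ne j$, and let $X$ attain $\Phi(F)$. For every positive definite $X'\in\mathcal E$, optimality of $X$ gives $F(X'-X)+\operatorname{tr}(X^{-1}(X'-X))=0$. Consequently,

$$
F(X')+\ln\det X'=\Phi(F)-D,\qquad D=\operatorname{tr}(X^{-1}X')-n-\ln\det(X^{-1}X').
$$

The number $D$ is the relative entropy of the centered complex Gaussian with covariance $X'$ with respect to that with covariance $X$. Relative entropy does not increase on passing to the coordinates $i,j$. With $\rho=X_{ij}$, $\rho'=X'_{ij}$, and $t_0=1/(1-|\rho|^2)\ge1$, this says

$$
D\ge2t_0\big(1-\operatorname{Re}(\bar\rho\rho')\big)-2-\ln t_0-\ln(1-|\rho'|^2).
$$

Put $\xi=\beta\sigma+t_0\bar\rho$. We obtain

$$
\Phi(F_\sigma)-\Phi(F)\le\sup_{|\rho'|<1}\Big(2\operatorname{Re}(\xi\rho')+\ln(1-|\rho'|^2)\Big)-2t_0+2+\ln t_0.
$$

For any $t>0$ we have $\ln(1-|\rho'|^2)\le t(1-|\rho'|^2)-1-\ln t$ and $2\operatorname{Re}(\xi\rho')-t|\rho'|^2\le|\xi|^2/t$. Moreover, $t_0^2|\rho|^2=t_0^2-t_0$. Taking expectations yields

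$$
\mathbb E\,\Phi(F_\sigma)-\Phi(F)\le\frac{\beta^2+t_0^2-t_0+2(1-\delta)\beta t_0}{t}+t+1-2t_0+\ln\frac{t_0}t. \tag{7}
$$

Choose $t=t_0+\beta$ and write $v=t_0/t$. The right-hand side of (7) becomes

$$2\beta+1-(1+2\delta\beta)v+\ln v\ \le\ 2\beta-\ln(1+2\delta\beta).$$

If $\mathbb E\sigma=0$, take $\delta=1$ and $t=t_0$ instead. The right-hand side is then $\beta^2/t_0\le\beta^2$. ∎

Each thread thus falls short of the trivial increment $2\beta$ by about $\ln\beta$. Removing the regularization costs about $\ln\beta$ per event of a spanning forest of the kernel, other than its roots. The difference between these two counts is the cyclomatic number.

**Theorem 12.** *If $\ell$ is $\delta$-random, then $\mathbb E\,b_H\ge\delta^3T\mu(H)/230$ for every $H\subseteq A$.*

*Proof.* Assume $\mu=\mu(H)\ge1$, and index all matrices by the events of the kernel. This does not change $S:=5b_H/T$. The phases $\sigma_k=\omega^{-p_k^t\ell}$ are independent and satisfy $|\mathbb E\sigma_k|\le1-\delta$. Let $F(X)=2\beta\sum_k\operatorname{Re}(\sigma_kX_{i_kj_k})$ with $\beta>0$. Applying Lemma 11 successively gives

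$$
\mathbb E\,\Phi(F)\le2\beta r-r\ln(2\delta\beta). \tag{8}
$$

Let $X^*$ attain $S$. We may assume that it is block diagonal, with one block per component of the kernel. Each block has an eigenvalue of at least 1. The number of kernel events minus the number of components is $r-\mu$. For $0<\eta<1$, the matrix $X=(1-\eta)X^*+\eta I$ therefore has determinant at least $\eta^{r-\mu}$. Passing from $X^*$ to $X$ increases each summand of $S$ by at most $\eta$. Hence

$$
\Phi(F)\ge2\beta(r-S-\eta r)+(r-\mu)\ln\eta. \tag{9}
$$

Choose $\beta=23/\delta^3$ and $\eta=1/(3\beta)$. By (8), (9), and $r\le3\mu$,

$$
2\beta\,\mathbb ES\ \ge\ \mu\ln(2\delta\beta)-(r-\mu)\ln\frac3{2\delta}-\frac{2r}3
\ \ge\ \mu\Big(\ln\frac{8\delta^3\beta}9-2\Big)\ \ge\ \mu,
$$

because $184/9>e^3$. Thus $\mathbb ES\ge\delta^3\mu/46$. ∎

By Lemma 2, the number

$$B=\int_0^\infty b_{A_\theta}\,d\theta$$

is a lower bound on OPT for every $\ell$. It uses at most $m$ kernel inequalities, each requiring one semidefinite program. It can therefore be computed up to error $\varepsilon$ in time polynomial in the encoding length and $\log(1/\varepsilon)$, even if $T$ is given in binary.

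**Theorem 13.** *Consider a free instance on an arbitrary weighted network. If $\ell$ is $\delta$-random, then*

$$
\frac{\delta^3}{230}\,T\kappa\le\mathbb E\,B\le\mathbb E\,\mathrm{OPT}\le(T-1)\kappa .
$$

*If $\ell$ is uniform and $\kappa>0$, then*

$$
\frac{\mathbb E\,\mathrm{OPT}}{\mathbb E\,B}\le115
\qquad\text{and}\qquad
\frac1{460}\,\frac\kappa\nu\le\frac{\mathbb E\,\mathrm{OPT}}{\mathbb E\,\mathrm{CYC}}\le2\,\frac\kappa\nu .
$$

*Proof.* The lower bound on $\mathbb EB$ follows from Theorem 12 and Lemma 2. Choose a timetable with slack zero on a maximum-weight spanning forest. Its cost is at most $(T-1)\kappa$. If $\ell$ is uniform, each of its cotree slacks is uniform, so $\mathbb E\,\mathrm{OPT}\le(T-1)\kappa/2$. Combine these estimates with Theorem 6. ∎

The quotient $\kappa/\nu$ is at most $2\log_2(2m)$. Indeed, let $x$ be a fractional cover. By Lemma 3, every $H$ containing a cycle has a thread of $x$-length at least $1/(2\log_2(2m))$. Deleting such threads repeatedly gives $x(H)\ge\mu(H)/(2\log_2(2m))$, and Lemma 2 applies. Cubic networks of girth $g$ with unit weights have $\kappa\ge m/3$ and $\nu\le m/g$. Since $g$ can be of order $\log m$ [8], the logarithmic quotient occurs.

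The next lemma shows that these expectations describe almost all instances when the cotree weight is spread over many activities.

**Lemma 14.** *Let the instance be free, $\ell$ uniform, and $A^*$ a minimum-weight cotree. Each of $\mathrm{OPT}$, $B$, and the bound $Z$ in (3) deviates from its mean by at least $sT(\sum_{a\in A^*}w_a^2)^{1/2}>0$ with probability at most $2e^{-2s^2}$.*

*Proof.* We use McDiarmid's inequality [14]. Let $G$ be a function of independent variables, and suppose that changing variable $v$ changes $G$ by at most $D_v$. With $D^2=\sum_v D_v^2$, for $\theta,s>0$,

$$
\mathbb E\,e^{\theta(G-\mathbb EG)}\le e^{\theta^2D^2/8},\qquad \Pr[G-\mathbb EG\ge s]\le e^{-2s^2/D^2}. \tag{10}
$$

None of the three quantities changes when an integer potential difference is added to $\ell$. For $B$, conjugate $X$ by a diagonal unitary matrix. We may therefore take $\ell=0$ outside $A^*$ and $\ell$ uniform on $A^*$. Changing $\ell_a$ changes each quantity by at most $Tw_a$. For $B$, note that $b_{A_\theta}$ changes only if $\theta<w_a$, and then by at most $2T/5$. Now apply (10) to each quantity and its negative. ∎

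### 4.3 Networks of Large Average Degree

Higher frequencies remove the constant factor when the weight is spread over many more activities than there are events. We use a theorem of Vaaler [20, Theorem 18]. For every integer $J\ge1$ there are $a_1,\dots,a_J\in[0,1]$ such that, for all real $x$,

$$
\Big|[x]_1-\frac12+\sum_{h=1}^J\frac{a_h\sin2\pi hx}{\pi h}\Big|
\le\frac1{2J+2}\sum_{|h|\le J}\Big(1-\frac{|h|}{J+1}\Big)e^{2\pi\mathrm ihx}.
$$

At integers $x$ this form follows by continuity from the right. In particular, there are $v_1,\dots,v_J\in\mathbb C$ with

$$
[x]_1\ge\frac J{2J+2}+\operatorname{Re}\sum_{h=1}^Jv_he^{2\pi\mathrm ihx},\qquad
\sum_{h=1}^J|v_h|\le\frac{1+\ln J}\pi+\frac12\le1+\ln J. \tag{11}
$$

**Theorem 15.** *Consider a free instance with uniform $\ell$, $w\ne0$, and $\zeta:=\sqrt n\,\|w\|_2/\|w\|_1\le1$. There is a spectral inequality $w^ty\ge B'$, computable to any accuracy in polynomial time, with*

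$$
\mathbb E\,B'\ge\Big(1-8\zeta\big(2+\ln\tfrac1\zeta\big)\Big)\frac{T-1}2\|w\|_1 .
$$

*On the other hand, $\mathrm{OPT}\le\frac{T-1}2\|w\|_1$ for every $\ell$. For unit weights, $\zeta=\sqrt{n/m}$.*

*Proof.* A uniformly random timetable gives the bound on OPT.

Let $\sigma_a$, $a\in A$, be independent phases of mean zero, and put $G(X)=\sum_{a=(i,j)}w_a\operatorname{Re}(\sigma_aX_{ij})$. Lemma 11 gives $\mathbb E\,\Phi(2\beta G)\le\beta^2\|w\|_2^2$. Evaluating at the midpoint of $I$ and a maximizer of $G$ gives

$$\Phi(2\beta G)\ge\beta\max_{\mathcal E}G+\beta G(I)-n\ln2.$$

Since $\mathbb E\,G(I)=0$, the choice $\beta=\sqrt n/\|w\|_2$ yields

$$
\mathbb E\max_{\mathcal E}G\le2\sqrt n\,\|w\|_2=2\zeta\|w\|_1. \tag{12}
$$

Let $J=\min\{T-1,\lceil1/\zeta\rceil\}$, so that $J\le\sqrt m+1$. For each activity $a$, take the term with $p=a$, $\alpha=T-1$, $\lambda=w_a$, and

$$c_0=\frac{w_aTJ}{2J+2},\qquad c_h=w_aTv_h\ \ (1\le h\le J),\qquad c_h=0\ \ (h>J).$$

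Here $f_{p,\alpha}(y)=y_a$ and $\psi_\alpha(s)=[s]_T$, so (5) follows from (11). Let $B'$ be the right-hand side of (6).

For $1\le h\le J<T$, the phases $\omega^{-h\ell_a}$ have mean zero. Applying (12) at each frequency gives

$$
\mathbb E\,B'\ge T\|w\|_1\Big(\frac J{2J+2}-2\zeta(1+\ln J)\Big).
$$

Our choice of $J$ ensures $TJ/(2J+2)\ge(T-1)/2-T\zeta/2$ and $J\le2/\zeta$. Therefore

$$\mathbb EB'\ge\|w\|_1\Big(\frac{T-1}2-T\zeta\big(4+2\ln\tfrac1\zeta\big)\Big).$$

The claim follows from $T\le2(T-1)$. ∎

### 4.4 Bounded Activities

For arbitrary spans, the role of $\kappa$ is taken by

$$
\Lambda(s)=\min\{w^ty\mid0\le y\le u-\ell,\ \ y(H)\ge s\mu(H)\text{ for all }H\subseteq A\},
$$

with $\Lambda(s)=\infty$ if there is no such $y$. The constant factor now appears in the argument of $\Lambda$. It need not give a constant factor in the objective.

**Theorem 16.** *For arbitrary spans and every $\ell$, we have $\mathrm{OPT}\le\Lambda(3T)$. If $\ell$ is $\delta$-random and $s=\delta^3T/230$, then the following hold.*

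(a) *If $\Lambda(s)<\infty$, a combination of kernel inequalities and variable bounds, with multipliers independent of $\ell$, gives a dual bound of expectation at least $\Lambda(s)$.*

(b) *If $\mu(H)\ge1$ and the spans in $H$ sum to at most $s\mu(H)/2$, the kernel inequality of $H$ proves infeasibility with probability at least $1-e^{-\Omega(\delta^6\mu(H))}$.*

*Proof.* Let $y$ be feasible for $\Lambda(3T)$. We show by induction on $|H|$ that every $H\subseteq A$ admits real event times with slacks at most $y$ on $H$. An activity at an event of degree one can be added with slack zero. If $H\neq\emptyset$ has no such event, Lemma 3 gives a thread $p$ of $y$-length at least $T$. Schedule the rest of $H$ first. As $y'$ varies between $0$ and $y$ on the thread, $p^ty'$ sweeps an interval of length at least $T$. Hence the congruence (1) can be met. The case $H=A$ gives $\mathrm{OPT}\le w^ty$.

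For (a), take optimal dual multipliers of $\Lambda(s)$, replace each $s\mu(H)$ by $b_H$, and use Theorem 12. For (b), apply (10) to $-b_H$. There are at most $3\mu(H)$ independent phases, and each affects $b_H$ by at most $2T/5$. ∎

## 5 Limits of Branching

In this section the instance is free and $\ell$ is arbitrary. The *dual bound* of a branch-and-cut tree is the smallest LP value of a leaf.

### 5.1 Branching on Short Cycles

Consider a tree whose disjunctions have the form $\gamma_C^tz\le z_0$ or $\gamma_C^tz\ge z_0+1$, where $z_0\in\mathbb Z$ and $C$ has at most $L$ activities. At each leaf we allow every inequality that involves the slacks of one cycle, of any length, and holds for all feasible solutions of that leaf. The branching constraints are among these inequalities, since $T\gamma_C^tz=\gamma_C^t(y+\ell)$ on $P_{LP}$. Let $W$ be the largest total weight of the activities at an event.

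**Theorem 17.** *On every network, such a tree with $M$ leaves has dual bound at most $2(T-1)(\nu+LW\log_2M)$.*

*Proof.* We walk down from the root and maintain times $\tau^0$ on a set $S\subseteq V$, initially empty. The invariant is that every timetable extending $\tau^0$ satisfies the branching constraints met so far.

If all extensions belong to the same child, go to that child. Otherwise go to a child with at most half of the current leaves, choose an extension belonging to it, and add the events of $C$ to $S$ with their times in this extension. These times determine $\gamma_C^tz$, so the invariant is preserved. We reach a leaf with $|S|\le L\log_2M$.

Put $\tau^0=0$ outside $S$. Merge $S$ into one event, and replace $\ell_a$ by $\ell_a+\tau_i^0-\tau_j^0$ for each $a=(i,j)$. Timetables of the new instance that put the merged event at time zero correspond to extensions of $\tau^0|_S$, with the same slacks. Raising an optimal fractional cover to 1 on all activities at $S$ shows that the new packing number is at most $\nu+W|S|$. Theorem 6 provides a vector $y$ in the new cycle relaxation with $w^ty\le2(T-1)(\nu+W|S|)$.

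A cycle $C$ of $\mathcal N$ splits in the new network into cycles that meet only in the merged event. On each of them, $y$ is the mean slack of a random timetable. After shifting the merged event to time zero, these timetables can be combined. Hence $y|_C$ is a convex combination of slack vectors of extensions of $\tau^0|_S$. All these extensions belong to our leaf, so $(y,(y+\ell)/T)$ satisfies every inequality allowed there. ∎

### 5.2 Arbitrary Disjunctions

We first strengthen the root relaxation. Let $P^{k,0}$ consist of the points of $P_{LP}$ with $y|_H\in Y(H)$ whenever $\mu(H)\le k$. Let $P^{k,r}$ be its $r$-th split closure with respect to the integer variables $z$. For $k\ge1$ we have $P^{k,r}\subseteq P_{\rm cyc}$. Put

$$K_s=\{(y,z)\in P_{LP}\mid s\le y_a\le T-1-s\text{ for all }a\}.$$

**Lemma 18.** *If $\mathcal N$ has girth $g$, $k\ge1$, and $s\ge T(2\log_2(2k)+r)/g$, then $K_s\subseteq P^{k,r}$.*

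*Proof.* First let $r=0$ and $(y,z)\in K_s$. We prove $y|_H\in Y(H)$ for $\mu(H)\le k$ by induction on $|H|$. An activity at an event of degree one can be given any slack by moving that event. If $H\ne\emptyset$ has no such event, Lemma 3 gives a thread $p$ with at least $g/(2\log_2(2k))$ activities.

On this thread, write $y$ in the form (2), where $\hat y_a\in\{0,T-1\}$ is the nearer bound. Then $q_a\ge2s/(T-1)$, so $\sum_aq_a\ge2$. By Lemma 5(i), any times at the ends of $p$ can be extended randomly to its inner events so that the mean slack on $p$ is $y$. Apply this to each timetable in a convex representation of $y$ on the rest of $H$.

It remains to show that the split closure of a convex set containing $K_s$ contains $K_{s+T/g}$. Let $(y,z)\in K_{s+T/g}$ and $\chi\in\mathbb Z^A$ with $\chi^tz\notin\mathbb Z$. We find a line through $(y,z)$ on which $\chi^tz$ reaches both neighboring integers within $K_s$.

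If $\chi$ is not a circulation, keep $y$ fixed and move $z$ along a potential difference not orthogonal to $\chi$. Otherwise $\|\chi\|_1\ge g$. Move along $(T\operatorname{sgn}\chi,\operatorname{sgn}\chi)$. Both integers are reached before any slack has changed by more than $T/g$. ∎

A *disjunction of size $M$* is a family of convex sets $Q_1,\dots,Q_M\subseteq\mathbb R^A$ that covers the offset vectors of all feasible solutions. Its dual bound over a relaxation $R$ is

$$\min\{w^ty\mid(y,z)\in R,\ z\in Q_1\cup\dots\cup Q_M\}.$$

This models every tree with $M$ leaves that branches on offsets, with any cycle basis and any coefficients. Local or global cuts involving only $z$ can be absorbed into the sets $Q_i$, regardless of their number and rank. If each path from the root to a leaf uses at most $j$ further split cuts, they can be replaced by branchings, which multiplies $M$ by at most $2^j$. Branching on integer event times is not covered.

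A *feeder network* has no parallel activities and admits a partition $V=V_1\cup V_2$ such that every activity leads from $V_1$ to $V_2$. It describes, for example, transfers from feeder lines to trunk lines.

**Theorem 19.** *Consider a free instance on a feeder network of maximum degree $\Delta\ge1$, with $T\ge4\Delta$. Let $0\le s\le T/(8\Delta)$ and $R\supseteq K_s$. Every disjunction of size $M$ has dual bound over $R$ at most*

$$
s\|w\|_1+2\Delta^2\,T\,\|w\|_2\sqrt{\ln M}.
$$

*Proof.* The idea is to average many timetables from one set $Q_i$, and then to remove most of the mean slack without changing the offsets.

Let $s_0=\lfloor T/(4\Delta)\rfloor$, so that $s_0\ge s$. Choose the times in $V_1$ independently and uniformly from $\{0,\dots,T-1\}$. Then choose each $\tau_j$, $j\in V_2$, independently and uniformly among the times in this range for which all activities at $j$ have slack in $[s_0,T-1-s_0]$. This is possible because at most $2s_0\Delta\le T/2$ times are excluded.

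For fixed $j$, the residues $\tau_i+\ell_{(i,j)}$ of its neighbors are independent and uniform. Negating them and replacing $\tau_j$ by $-1-\tau_j$, modulo $T$, preserves their joint distribution with $\tau_j$. It turns each slack $y_a$ at $j$ into $T-1-y_a$. Hence $\mathbb Ey_a=(T-1)/2$.

The timetable is a function of independent variables, namely the times in $V_1$ and one auxiliary random number for each event of $V_2$. Each slack depends on at most $\Delta+1$ variables, and each variable affects at most $\Delta^2$ slacks. Let $c$ be a unit vector. By Cauchy–Schwarz, (10) applies to $c^ty$ with $D^2\le T^2\Delta^2(\Delta+1)\le2T^2\Delta^3$.

Some set $Q$ of the disjunction contains $z$ with probability at least $1/M$. Let $(\bar y,\bar z)$ be the mean of $(y,z)$ conditioned on this event. By convexity, $\bar z\in Q$ and $(\bar y,\bar z)\in K_{s_0}$. Put $e=\bar y-\frac{T-1}2\mathbf 1$. Jensen's inequality and (10) give

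$$\theta\,c^te\le\ln M+\theta^2T^2\Delta^3/4\qquad\text{for all }\theta>0.$$

Optimizing over $\theta$ and $c$ yields $\|e\|_2\le T\Delta^{3/2}\sqrt{\ln M}$.

For each non-isolated $j\in V_2$, let $a(j)$ be an activity at $j$ with smallest $\bar y$-value. Define

$$y'_a=\bar y_a-\bar y_{a(j)}+s\qquad\text{for }a=(i,j).$$

The vector $y'-\bar y$ is a potential difference, since it arises from shifting the events of $V_2$. Moreover, $s\le y'_a\le\bar y_a\le T-1-s$. Thus $(y',\bar z)\in K_s\subseteq R$. Finally, $y'_a-s=e_a-e_{a(j)}$, so

$$\|y'-s\mathbf 1\|_2\le(1+\sqrt\Delta)\|e\|_2\le2\Delta^2T\sqrt{\ln M}.$$

The claim follows by Cauchy–Schwarz. ∎

## 6 Comparison of the Bounds

Sections 4 and 5 apply to the same instances, and they give opposite extremes there.

**Corollary 20.** *For every $\varepsilon\in(0,1/2]$ and every sufficiently large $\Delta$, there is $c>0$ with the following property. Consider a free instance on any $\Delta$-regular feeder network of girth $g$, with unit weights, $T\ge4\Delta$, and uniform $\ell$. With probability at least $1-e^{-cn}$, both of the following hold.*

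(a) *The single spectral inequality of Theorem 15 gives a bound of at least $(1-\varepsilon)\mathrm{OPT}$.*

(b) *Whenever $k\ge1$ and $2\log_2(2k)+r\le cg$, every disjunction of size at most $e^{cn}$ has dual bound over $P^{k,r}$ at most $\varepsilon\,\mathrm{OPT}$.*

*Proof.* Here $m=\Delta n/2$ and $\zeta=\sqrt{2/\Delta}$. For large $\Delta$, Theorem 15 gives $\mathbb EB'\ge(1-\varepsilon/2)(T-1)m/2$. By (11), changing one $\ell_a$ changes $B'$ by at most $2T(1+\ln\lceil1/\zeta\rceil)$. By (10), with probability at least $1-e^{-cn}$,

$$(1-\varepsilon)\frac{(T-1)m}2\le B'\le\mathrm{OPT}\le\frac{(T-1)m}2,$$

where $c$ depends only on $\varepsilon$ and $\Delta$. This proves (a) and shows $\mathrm{OPT}\ge Tm/8$.

Decrease $c$ so that $c\le1/(8\Delta)$. Lemma 18 and Theorem 19, with $s=cT$, bound the value in (b) by $cTm+2\Delta^2T\sqrt{cmn}$. For sufficiently small $c$, this is at most $\varepsilon Tm/8$. ∎

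Regular feeder networks of girth $\Omega(\log n)$ exist for every fixed $\Delta$: take bipartite double covers of the graphs of Erdős and Sachs [8]. On these networks, part (b) allows all valid inequalities on subnetworks of cyclomatic number up to $n^{c'}$, followed by $c'\log n$ complete rounds of split cuts, for some $c'>0$.

A weaker form of the separation holds already for degree three and every $T\ge12$. Take cubic feeder networks of girth $\Omega(\log n)$ with free activities, unit weights, and uniform $\ell$. By Theorem 13 and Lemma 14, both $B$ and OPT are $\Theta(Tn)$ with probability $1-e^{-\Omega(n)}$. By Lemma 18 and Theorem 19, every disjunction of size at most $\exp(n/\log^2n)$ has dual bound $O(Tn/\log n)$ over $P_{\rm cyc}$. One kernel inequality thus leaves a constant factor, while all cycle cuts together with a tree of this size leave a factor $\Omega(\log n)$.

## References

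[1] A. S. Bandeira, A. Singer, and D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1611–1630, 2013.

[2] R. Borndörfer, H. Hoppmann, M. Karbstein, and N. Lindner. Separation of cycle inequalities in periodic timetabling. *Discrete Optimization*, 35:100552, 2020.

[3] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *STOC*, 2009.

[4] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *CCC*, 2020.

[5] C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. *Mathematical Programming*, 62:557–574, 1993.

[6] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

[7] P. Erdős and L. Pósa. On the maximal number of disjoint circuits of a graph. *Publicationes Mathematicae Debrecen*, 9:3–12, 1962.

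[8] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12:251–257, 1963.

[9] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] C. Liebchen and E. Swarat. The second Chvátal closure can yield better railway timetables. In *ATMOS*, 2008.

[12] N. Lindner and C. Liebchen. Determining all integer vertices of the PESP polytope by flipping arcs. In *ATMOS*, 2020.

[13] N. Lindner and B. Masing. On the split closure of the periodic timetabling polytope. arXiv:2306.02746, 2023.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

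[15] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In *STOC*, 2016.

[16] K. Nachtigall. *Periodic Network Optimization and Fixed Interval Timetables*. Habilitation thesis, Universität Hildesheim, 1998.

[17] M. A. Odijk. Construction of periodic timetables, part 1: A cutting plane algorithm. Technical Report 94-61, TU Delft, 1994.

[18] S. Poljak and Z. Tuza. The expected relative error of the polyhedral approximation of the max-cut problem. *Operations Research Letters*, 16:191–198, 1994.

[19] P. Serafini and W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics*, 2(4):550–581, 1989.

[20] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12:183–216, 1985.

[21] M. J. Wainwright and M. I. Jordan. Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Transactions on Signal Processing*, 54(6):2099–2109, 2006.
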